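\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\def\mR{\mathbb R}
\def\mA{\mathcal A}
\def\mB{\mathcal B}
\def\mF{\mathcal F}
\def\mI{\mathcal I}
\def\mK{\mathcal K}
\def\mN{\mathcal N}
\def\mS{\mathcal S}
\def\mW{\mathcal W}
\def\ii{\mathrm i}
\def\var{\operatorname{var}}
\def\tr{\operatorname{tr}}
\def\FP{\textup{FP}}
\def\FG{\textup{FGPA}}

\title{\bf The Exact Number of Grid Points for Efficient Distributed Nonparametric Smoothing and Prediction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Grid point approximation (GPA) summarizes a distributed regression sample by kernel sums at $J+1$ points. Gao et al.\ (2024) proved that it has the limit law of the global kernel estimator with bandwidth $h$ when $Jh\to\infty$. We remove this condition and determine how many sums are needed. First, after a change of interpolation weights the same limit law holds whenever $\liminf Jh>0$, and no method based on linear summaries can do with fewer. Second, a Fourier version of GPA with about one grid point per bandwidth has smaller asymptotic bias and variance than the global Epanechnikov estimator. Third, in every dimension and for every integer smoothness, we compute the exact asymptotic minimax prediction risk over a Sobolev ball as a function of the number of sums. It equals the full-data risk precisely when this number reaches an explicit threshold. The upper bounds use one round of communication and hold for any allocation of the data and any unknown positive continuous design density. The lower bounds hold for randomized and interactive protocols that are linear in the responses.
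\end{abstract}

\section{Introduction}

Kernel smoothing estimates a regression function by averaging the responses near the point of interest (Fan and Gijbels, 1996). When a sample of size $N$ is stored on many machines, these averages can be computed by divide-and-conquer (Li et al., 2013; Chang et al., 2017). Prediction is then expensive, because every new covariate value has to visit every machine. Gao et al.\ (2024) avoid this cost by grid point approximation (GPA). Each machine reports two kernel sums at each of $J+1$ grid points, and the central machine interpolates the resulting estimates. Their main theorem states that, with bandwidth $h\asymp N^{-1/5}$, the GPA estimator has the same limit law as the global estimator provided $Jh\to\infty$. It places no restriction on how the data are allocated. The theorem leaves open whether the grid has to be so much finer than the bandwidth, and what the smallest efficient summary is.

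Two lines of research bear on these questions. The first studies discretized smoothers. Binning is a standard computational device (Fan and Marron, 1994). For density estimation, Jones (1989) computed the effect of linear interpolation on the integrated error, and Kogure (1998) studied interpolation of higher order. Turner et al.\ (2021) showed that a grid of the order of the effective dimension preserves the minimax rate, up to constant and logarithmic factors. In regression, summaries of this order attain optimal rates in the one-pass method of Quan and Lin (2022), the Fourier method of Doum\`eche et al.\ (2025), and the sketches of Yang et al.\ (2017). These regression results concern rates, so they do not say when efficiency is fully retained.

The second line studies the limits of compression. Minimax rates under bit constraints, for identically distributed local samples, were obtained by Zhu and Lafferty (2018), Szab\'o and van Zanten (2020), Cai and Wei (2022), and Yuan et al.\ (2025). With unrestricted access to the data, the exact constant is due to Pinsker (1980); see Nussbaum (1985) and Efromovich (1996) for regression. The constrained versions of Pinsker's theorem closest to ours are those of Zhu and Lafferty (2017), who limit the bits of a single encoder that sees all the data, and Belitser (2015), who allocates repeated observations among the coordinates of a sequence model. Neither limits the number of linear summaries of a given sample, which is the cost that GPA incurs.

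This article determines that cost. First, we show that the conclusion of the theorem of Gao et al.\ (2024) can be obtained from the same messages under the condition $\liminf Jh>0$, and that this condition is necessary. Second, we construct a Fourier GPA estimator that improves on the global estimator, both pointwise and in worst-case risk, with $Jh$ close to one. Third, we find the exact minimax prediction risk for every budget of the critical order. There is an explicit threshold at which the risk reaches Pinsker's constant, and below it the optimal protocol that we construct chooses its frequencies at random. To our knowledge, neither the threshold nor the risk below it was known.

Several ingredients are borrowed. The shrinkage weights and the Gaussian prior method come from Pinsker (1980), and flat-top kernels from Politis and Romano (1999). Gaïffas (2007) combined an optimal kernel with a local polynomial fit to handle an unknown continuous design. Random selection of coordinates is known to be optimal among linear methods in noiseless Hilbert space problems (Novak, 1992). That adaptive queries do not help under a Gaussian prior is a principle of information-based complexity (Traub et al., 1988).

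Section 2 presents the two estimators. Section 3 gives the exact trade-off between size and risk, and Section 4 concludes. The proofs are in the appendices.

\section{The Main Methodology}

\subsection{Model and Notations}

Let $(X_i,Y_i)$, $1\le i\le N$, be independent and identically distributed, with
\[
Y_i=\mu(X_i)+\varepsilon_i .
\]
The covariate has density $f$ on $I=[0,1]^p$. The error is independent of $X_i$, with mean $0$ and variance $\sigma^2\in(0,\infty)$. The $m$-th of $M$ machines holds the observations indexed by $\mS_m$. We write $Y=(Y_1,\dots,Y_N)^\top$ and $\|g\|_f^2=\int_I g^2f$. Thus $\|\tilde\mu-\mu\|_f^2$ is the excess squared prediction error of an estimator $\tilde\mu$.

In an \emph{additive protocol of size $Q$}, each machine sends at most $Q$ sums of the form $\sum_{i\in\mS_m}\psi(X_i)Y_i$ and at most $Q$ sums of the form $\sum_{i\in\mS_m}\psi(X_i)$. The real functions $\psi$ are common to all machines and are chosen, possibly at random, independently of the data. The central machine uses only the totals over $m$. The output therefore does not depend on the partition, and prediction needs no further communication. Univariate GPA is additive of size $J+1$.

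Our lower bounds apply to a larger class. In a \emph{linear protocol of size $Q$}, the central machine is given all the covariates and an independent random seed. It then learns $Q$ inner products $e_1^\top Y,\dots,e_Q^\top Y$, where each $e_j\in\mR^N$ may depend on the covariates, the seed and the earlier answers. Its estimator is any measurable function of this information. Every additive protocol is a linear protocol of the same size.

\subsection{Grid Point Approximation on a Coarse Grid}

Let $p=1$ and $K_h(u)=K(u/h)/h$. The global estimator is
\[
\hat\mu(x)=\sum_{i}K_h(X_i-x)Y_i\Big/\sum_iK_h(X_i-x).
\]
Gao et al.\ (2024) work under the following conditions.
\begin{enumerate}[(C1)]
\item (\textsc{Smoothness}) Both $f$ and $\mu$ are twice continuously differentiable.
\item (\textsc{Kernel}) $K$ is a continuous symmetric density supported on $[-1,1]$.
\item (\textsc{Bandwidth}) $h=CN^{-1/5}$ for a constant $C>0$.
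\end{enumerate}
Put $\kappa_2=\int u^2K$, $\nu_0=\int K^2$, $B=\kappa_2(\ddot\mu+2\dot\mu\dot f/f)/2$ and $V=\nu_0\sigma^2/f$. Their Theorem 1 shows that if $f(x)>0$ and $Jh\to\infty$, then the linear interpolant $\tilde\mu$ of the values $\hat\mu(j/J)$, $0\le j\le J$, shares the limit law of $\hat\mu$:
\begin{equation}\label{eq:clt}
\sqrt{Nh}\,\big\{\tilde\mu(x)-\mu(x)-B(x)h^2\big\}\to_d\mN\big(0,V(x)\big).
\end{equation}

We keep the values $\hat\mu(j/J)$ and change only the weights. Let $z_0$ be the grid point nearest to $x$. Set $\Delta=(\lfloor 2hJ\rfloor+1)/J$, $z_k=z_0+k\Delta$ and $t=(x-z_0)/\Delta\in[-1/2,1/2]$. Define
\[
(w_{-2},\dots,w_2)=\Big(0,\frac{t(t-1)}2,1-t^2,\frac{t(t+1)}2,0\Big)+\zeta\,(1,-4,6,-4,1),
\]
where $\zeta$ is the nonnegative root of $70\zeta^2+(12-20t^2)\zeta=\frac32t^2(1-t^2)$. The five-point estimator is $\hat\mu_\FP(x)=\sum_{k=-2}^2w_k\hat\mu(z_k)$. If some $z_k$ lies outside $[0,1]$, we use linear interpolation instead.

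\begin{theorem}\label{thm:point}
Let $p=1$.
\begin{enumerate}[(a)]
\item Assume (C1)--(C3), $x\in(0,1)$ and $f(x)>0$. If $\liminf_NJh>0$, then \eqref{eq:clt} holds with $\tilde\mu=\hat\mu_\FP$.
\item Let $f\equiv1$ and let the errors be Gaussian. Let $\tilde\mu$ come from any sequence of linear protocols of size $Q$ with $\liminf_NQN^{-1/5}=0$. Then there is a fixed $\mu\in C^2[0,1]$ such that $N^{2/5}\{\tilde\mu(x)-\mu(x)\}$ is not bounded in probability for every $x$ in a set of positive measure. In particular, \eqref{eq:clt} fails at these points.
\end{enumerate}
\end{theorem}

Appendix A.1 contains the proof. The theorem shows that $\liminf Jh>0$ is the exact condition under which \eqref{eq:clt} can be achieved for all $\mu\in C^2[0,1]$. It also shows that a limit law at a fixed $\mu$ cannot distinguish between different positive limits of $Jh$. This reflects the superefficiency of fixed-function asymptotics (Brown et al., 1997). To find the right constant, we must also control the risk uniformly in $\mu$.

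\subsection{Fourier Grid Point Approximation}

From now on the dimension $p\ge1$ and the smoothness $s\ge1$ are arbitrary integers, and $\alpha=s/p$. Conditions (C1)--(C3) are replaced by the following.
\begin{enumerate}[({A}1)]
\item (\textsc{Design}) The unknown density $f$ is continuous and positive on $I$.
\item (\textsc{Smoothness}) For some $L,L_0>0$, the function $\mu$ belongs to
\[
\mW=\Big\{\mu\in C^s(I):\ \|\nabla^s\mu\|_f^2:=\sum_{|l|=s}\frac{s!}{l!}\|\partial^l\mu\|_f^2\le L^2,\ \|\mu\|_\infty\le L_0\Big\}.
\]
\end{enumerate}
No periodicity or boundary condition is imposed. Let $\omega_p$ be the volume of the unit ball of $\mR^p$, and put
\[
\gamma=L^2\omega_p^{2\alpha}(2\pi)^{-2s},\qquad v_\alpha=\int_0^1(1-y^\alpha)^2dy=\frac{2\alpha^2}{(\alpha+1)(2\alpha+1)}.
\]

A \emph{filter} is a smooth, compactly supported function $\lambda:[0,\infty)\to[0,1]$ that equals $1$ near $0$. Given a filter and a scale $q>0$, let
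\[
b=(\omega_p/q)^{1/p}/(2\pi),\qquad y_k=|2\pi bk|^p,\qquad \mA=\{k\in\mathbb Z^p:y_k\in\operatorname{supp}\lambda\}.
\]
Counting lattice points shows that the number of $k$ with $y_k$ in a fixed interval is $q$ times its length, plus $o(q)$. The estimator is built in three steps.

\textsc{Step 1. (Messages)} For $k\in\mA$, each machine sends its sums of $e^{2\pi\ii k^\top X_i}$ and of $e^{2\pi\ii k^\top X_i}Y_i$. Since $\mA=-\mA$, these amount to $|\mA|$ real sums of each type. If $p=1$ and $\mA$ consists of consecutive integers, a discrete Fourier transform turns them into Dirichlet kernel sums at $|\mA|$ equally spaced points. They are then GPA messages with a different kernel.

\textsc{Step 2. (Interior fit)} Write $\mF g(t)=\int g(u)e^{-\ii t^\top u}du$, and define the even Schwartz function $W$ by $\mF W(t)=\lambda(|t|^p)$. It has integral $1$, and all its moments of positive order vanish. For multi-indices with $|j|,|l|<s$, put $W_j=(-1)^{|j|}\partial^jW/j!$ and $W_{jl}(u)=W_j(u)u^l$. Integration by parts gives $\int W_{jl}=1\{j=l\}$. Differentiation and multiplication by monomials do not enlarge the support of a Fourier transform. Hence, for each of these functions $g$, Poisson summation gives
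\begin{equation}\label{eq:poisson}
g^\circ(z):=b^{-p}\sum_{n\in\mathbb Z^p}g\Big(\frac{z+n}b\Big)=\sum_{k\in\mA}\mF g(2\pi bk)\,e^{2\pi\ii k^\top z}.
\end{equation}
The central machine can therefore compute, at any $x$,
\[
\hat S_{jl}(x)=\frac1N\sum_iW_{jl}^\circ(X_i-x),\qquad \hat T_j(x)=\frac1N\sum_iW_j^\circ(X_i-x)Y_i .
\]
The interior estimate is the coordinate of $\hat S(x)^{-1}\hat T(x)$ with index $0$.

\textsc{Step 3. (Boundary fit)} Let $\ell=1/\lceil b^{-1}\log N\rceil$ and $\delta=\ell\lceil\ell^{-1}(\log N)^{-p-1}\rceil$. The interior estimate is used on $D=[\delta,1-\delta]^p$. The rest of $I$ is divided into $O(q/\log N)$ cubes of side $\ell$. On each cube we fit a polynomial of degree less than $s$ by least squares. This needs a bounded number of additional sums per cube.

A singular system is assigned the value $0$, and all estimates are truncated to $[-\log N,\log N]$. We call the result $\hat\mu_\FG$. It comes from an additive protocol of size $|\mA|+o(q)$.

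\begin{theorem}\label{thm:fgpa}
Assume (A1), let $Q\asymp N^{p/(2s+p)}$, and fix $\epsilon>0$. There are a filter depending only on $(s,p,\epsilon)$ and a scale $q$ proportional to $Q$ such that $\hat\mu_\FG$ has size at most $Q$ for large $N$ and has the following properties.
\begin{enumerate}[(a)]
\item There is a constant $v'\le(1+\epsilon)v_\alpha$ such that, for every $\mu\in C^s(I)$ and $x\in(0,1)^p$,
\[
\sqrt{N/Q}\,\big\{\hat\mu_\FG(x)-\mu(x)\big\}\to_d\mN\big(0,v'\sigma^2/f(x)\big).
\]
\item For all $L,L_0>0$,
\[
\sup_{\mu\in\mW}E\|\hat\mu_\FG-\mu\|_f^2\le\{1+\epsilon+o(1)\}\Big(\gamma Q^{-2\alpha}+v_\alpha\frac{\sigma^2Q}N\Big).
\]
\end{enumerate}
\end{theorem}

Appendix A.2 contains the proof. For a comparison, take $p=1$, $s=2$, $\epsilon=0.01$ and $Q\sim1.1/h$. The global estimator with the Epanechnikov kernel has asymptotic bias $B(x)h^2$ and variance $0.6\,\sigma^2/\{Nhf(x)\}$. By part (a), $\hat\mu_\FG$ has no asymptotic bias, and its variance constant is below $0.593$. By part (b), its risk over $\mW$ is asymptotically at most
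\[
0.0071\,L^2h^4+0.593\,\sigma^2/(Nh).
\]
For a uniform design and $\|\ddot\mu\|_f=L$, the asymptotic mean integrated squared error (AMISE) of the global estimator is $0.01\,L^2h^4+0.6\,\sigma^2/(Nh)$, even with its boundary error ignored. Thus $1.1$ grid points per bandwidth improve both terms, and no derivative of $f$ is needed. The cases $(s,p)=(\nu+1,1)$ and $s=2$, $p>1$ correspond to the two extensions in Gao et al.\ (2024), both of which also assume $Jh\to\infty$.

\section{The Optimal Number of Grid Points}

\subsection{The Exact Trade-off}

The bound in Theorem \ref{thm:fgpa}(b) is minimized at $Q^*$, with minimum $R^*$, where
\[
Q^*=\Big\{\frac{(\alpha+1)(2\alpha+1)}{\alpha}\,\frac{\gamma N}{\sigma^2}\Big\}^{1/(2\alpha+1)},\qquad R^*=\frac{\alpha}{\alpha+1}\,\frac{\sigma^2Q^*}N .
\]
To describe the best risk at other sizes, define for $a\in(0,1]$ and $y\in[0,1]$
\[
\lambda_a(y)=1-\min(y,a)^\alpha,\qquad
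r_a(y)=\begin{cases}1,&y\le a,\\ (1-y^{2\alpha})/(1-a^{2\alpha}),&y>a.\end{cases}
\]
Here $r_a(y)$ will be the probability of transmitting a frequency, and $\lambda_a(y)$ the weight it receives if transmitted. These functions satisfy
\begin{equation}\label{eq:equal}
1-r_a(y)+r_a(y)\{1-\lambda_a(y)\}^2=y^{2\alpha},\qquad 0\le y\le1.
\end{equation}
Further let
\[
A(a)=\int_0^1\frac{y^{2\alpha}\lambda_a(y)}{1-\lambda_a(y)}\,dy=\frac1{2\alpha+1}\Big(a^{-\alpha}-1+\frac{\alpha\,a^{\alpha+1}}{\alpha+1}\Big),\qquad H(a)=\Big\{\frac{A(1)}{A(a)}\Big\}^{\frac1{2\alpha+1}},
\]
and $c(a)=H(a)\int_0^1r_a$. As $a$ increases, $A(a)$ decreases strictly from $\infty$ and $r_a$ increases. Hence $c(\cdot)$ is a continuous increasing bijection of $(0,1]$. Define a continuous function $\rho$ by
\[
\rho\{c(a)\}=\frac{\alpha+1}\alpha\,H(a)\Big\{A(a)+\int_0^1r_a\lambda_a^2\Big\}\quad(0<a\le1),\qquad \rho(c)=1\quad(c\ge1).
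\]
The two definitions agree at $c=1$. Let $R_{\rm add}(Q)$ and $R_{\rm lin}(Q)$ be the infima of $\sup_{\mu\in\mW}E\|\tilde\mu-\mu\|_f^2$ over additive and over linear protocols of size $Q$.

\begin{theorem}\label{thm:curve}
Assume (A1), (A2) and Gaussian errors. If $Q/Q^*\to c\in(0,\infty)$, then
\[
\lim_{N\to\infty}\frac{R_{\rm add}(Q)}{R^*}=\lim_{N\to\infty}\frac{R_{\rm lin}(Q)}{R^*}=\rho(c).
\]
The minimax risk over all estimators based on the full sample is $R^*\{1+o(1)\}$, and $\rho(c)>1$ for $c<1$. Hence full efficiency is attainable if and only if $c\ge1$. The upper bound is approached by Fourier GPA estimators that do not use $f$, and it needs only a finite error variance.
\end{theorem}

Appendix A.3 contains the proof. The full-sample value $R^*$ is Pinsker's constant for this model. The theorem identifies the size at which it is first reached and the exact loss below that size. Neither depends on $f$. Moreover, further rounds of communication and knowledge of all the covariates bring no first-order gain.

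For $p=1$ and $s=2$, let $h_{\rm opt}=\{15\sigma^2/(NL^2)\}^{1/5}$ minimize the Epanechnikov AMISE displayed above. The minimum is about $1.093R^*$, and $Q^*\approx1.03/h_{\rm opt}$. Taking $a=0.7$ gives $c\approx0.770$ and $\rho(c)\approx1.061$. So $0.8/h_{\rm opt}$ sums of each type already give a risk below the optimal AMISE of the global estimator. At this value of $c$, the nonrandom filter of Theorem \ref{thm:fgpa} guarantees only about $1.185R^*$.

\subsection{Separate Messages from Each Machine}

One may hope to lower the threshold by keeping the $M$ messages separate and letting different machines report different sums. The next result rules this out, even when all machines sample from the same distribution. A \emph{machine-wise protocol of size $Q$} is defined like a linear protocol, except that each query involves the responses of one machine and \emph{each} machine answers up to $Q$ queries. The central machine thus sees up to $MQ$ inner products.

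\begin{theorem}\label{thm:machine}
Assume (A1), (A2) and Gaussian errors. Suppose that the partition is nonrandom and $\min_m|\mS_m|/(Q^*\log N)\to\infty$. If $Q/Q^*\to c\in(0,1)$, then every sequence of machine-wise protocols of size $Q$ satisfies
\[
\liminf_{N\to\infty}\frac1{R^*}\sup_{\mu\in\mW}E\|\tilde\mu-\mu\|_f^2\ge1+\frac{\alpha+1}\alpha\int_c^1(1-y^\alpha)^2dy>1 .
\]
\end{theorem}

Appendix A.4 contains the proof. Together with Theorem \ref{thm:curve}, it shows that $Q^*$ is also the exact number of response sums per machine needed for full efficiency.

\section{Concluding Remarks}

The condition $Jh\to\infty$ is not needed for efficient distributed prediction. The limit law of the global estimator requires exactly $\liminf Jh>0$, and minimax efficiency requires exactly $Q^*\{1+o(1)\}$ sums of the responses.

Three limitations remain. The lower bounds concern messages that are linear in the responses. Some restriction is unavoidable, since one unrestricted real number can encode a whole sample. The threshold depends on $L$ and $\sigma$, and we have not studied how to choose the size from the data. Finally, a direct evaluation of $\hat\mu_\FG$ costs $O(Q)$ operations on the central machine, against $O(1)$ for interpolation, and we have not examined its finite-sample behavior.

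\section*{References}
{\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt\parsep=1pt}
\item Belitser, E. (2015). Pinsker bound under measurement budget constrain: optimal allocation. arXiv:1509.09286.
\item Brown, L. D., Low, M. G., and Zhao, L. H. (1997). Superefficiency in nonparametric function estimation. \emph{Ann. Statist.}, 25:2607--2625.
\item Cai, T. T. and Wei, H. (2022). Distributed nonparametric function estimation: optimal rate of convergence and cost of adaptation. \emph{Ann. Statist.}, 50:698--725.
\item Chang, X., Lin, S.-B., and Wang, Y. (2017). Divide and conquer local average regression. \emph{Electron. J. Stat.}, 11:1326--1350.
\item Doum\`eche, N., Bach, F., Biau, G., and Boyer, C. (2025). Fast kernel methods: Sobolev, physics-informed, and additive models. arXiv:2509.02649.
\item Efromovich, S. (1996). On nonparametric regression for iid observations in a general setting. \emph{Ann. Statist.}, 24:1126--1144.
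\item Fan, J. and Gijbels, I. (1996). \emph{Local Polynomial Modelling and Its Applications}. Chapman and Hall.
\item Fan, J. and Marron, J. S. (1994). Fast implementations of nonparametric curve estimators. \emph{J. Comput. Graph. Statist.}, 3:35--56.
\item Ga\"{\i}ffas, S. (2007). Sharp estimation in sup norm with random design. \emph{Statist. Probab. Lett.}, 77:782--794.
\item Gao, Y., Pan, R., Li, F., Zhang, R., and Wang, H. (2024). Grid point approximation for distributed nonparametric smoothing and prediction. arXiv:2409.14079.
\item Jones, M. C. (1989). Discretized and interpolated kernel density estimates. \emph{J. Amer. Statist. Assoc.}, 84:733--741.
\item Kakade, S. M. and Ng, A. Y. (2004). Online bounds for Bayesian algorithms. \emph{Advances in Neural Information Processing Systems}, 17.
\item Kogure, A. (1998). Effective interpolations for kernel density estimators. \emph{J. Nonparametr. Stat.}, 9:165--195.
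\item Li, R., Lin, D. K. J., and Li, B. (2013). Statistical inference in massive data sets. \emph{Appl. Stoch. Models Bus. Ind.}, 29:399--409.
\item Madow, W. G. (1949). On the theory of systematic sampling, II. \emph{Ann. Math. Statist.}, 20:333--354.
\item Novak, E. (1992). Optimal linear randomized methods for linear operators in Hilbert spaces. \emph{J. Complexity}, 8:22--36.
\item Nussbaum, M. (1985). Spline smoothing in regression models and asymptotic efficiency in $L_2$. \emph{Ann. Statist.}, 13:984--997.
\item Pinsker, M. S. (1980). Optimal filtering of square-integrable signals in Gaussian noise. \emph{Probl. Inf. Transm.}, 16:120--133.
\item Politis, D. N. and Romano, J. P. (1999). Multivariate density estimation with general flat-top kernels of infinite order. \emph{J. Multivariate Anal.}, 68:1--25.
\item Quan, M. and Lin, Z. (2022). Optimal one-pass nonparametric estimation under memory constraint. arXiv:2208.08668.
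\item Stein, E. M. (1970). \emph{Singular Integrals and Differentiability Properties of Functions}. Princeton University Press.
\item Szab\'o, B. and van Zanten, H. (2020). Adaptive distributed methods under communication constraints. \emph{Ann. Statist.}, 48:2347--2380.
\item Traub, J. F., Wasilkowski, G. W., and Wo\'zniakowski, H. (1988). \emph{Information-Based Complexity}. Academic Press.
\item Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices. \emph{Found. Comput. Math.}, 12:389--434.
\item Turner, P., Liu, J., and Rigollet, P. (2021). Efficient interpolation of density estimators. \emph{AISTATS}; arXiv:2011.04922.
\item Yang, Y., Pilanci, M., and Wainwright, M. J. (2017). Randomized sketches for kernels: fast and optimal nonparametric regression. \emph{Ann. Statist.}, 45:991--1023.
\item Yuan, D., Guo, T., and Huang, Z. (2025). Distributed nonparametric estimation: from sparse to dense samples per terminal. arXiv:2501.07879.
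\item Zhu, Y. and Lafferty, J. (2017). Quantized minimax estimation over Sobolev ellipsoids. arXiv:1503.07368.
\item Zhu, Y. and Lafferty, J. (2018). Distributed nonparametric regression under communication constraints. arXiv:1803.01302.
\end{list}}

\appendix
\section{Proofs of the Theorems}

The letter $C$ denotes constants that do not depend on $N$. We write $O(N^{-\infty})$ for a quantity that is $O(N^{-d})$ for every $d$, and $\|\Phi\|$ for the operator norm of a matrix. Lemmas \ref{lem:risk} and \ref{lem:gauss} are stated and proved in Appendix B.

\subsection{Proof of Theorem \ref{thm:point}}

\textbf{Proof of (a).} We have $2h<\Delta\le2h+1/J=O(h)$, so the five points lie in $(0,1)$ for large $N$. The first vector in the definition of $w$ consists of the quadratic Lagrange weights. Its squared norm is $1-\frac32t^2(1-t^2)$. The second vector is orthogonal to $1$, $k$ and $k^2$, has squared norm $70$, and has inner product $6-10t^2$ with the first. Therefore
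\[
\sum_kw_k=1,\qquad\sum_kkw_k=t,\qquad\sum_kk^2w_k=t^2,\qquad\sum_kw_k^2=1 .
\]
Taylor expansion at $x$ now gives $\sum_kw_k\mu(z_k)=\mu(x)+o(h^2)$.

For each $k$ we have $z_k\to x$, and so $N^{-1}\sum_iK_h(X_i-z_k)\to_pf(x)$. The average $N^{-1}\sum_iK_h(X_i-z_k)\{\mu(X_i)-\mu(z_k)\}$ has mean $f(x)B(x)h^2+o(h^2)$ and variance $O(h/N)=o(h^4)$. The average $N^{-1}\sum_iK_h(X_i-z_k)\varepsilon_i$ is $O_p(h^2)$. Consequently,
\[
\hat\mu_\FP(x)-\mu(x)-B(x)h^2=\frac1{Nf(x)}\sum_i\Psi(X_i)\varepsilon_i+o_p(h^2),\qquad\Psi=\sum_kw_kK_h(\cdot-z_k).
\]
The five kernels have disjoint supports because $\Delta>2h$. Hence $hE\Psi^2(X_1)\to\nu_0f(x)$. Since $|\Psi|\le C/h$ and $Nh\to\infty$, the Lindeberg condition holds. This proves \eqref{eq:clt}.

\medskip\noindent\textbf{Proof of (b).} We may assume $Q\ge1$. Choose a subsequence $N_l$, with sizes $Q_l$, such that $\varrho_l=N_l^{1/5}/Q_l\ge1$ and $\sum_l\varrho_l^{-1/2}<\infty$. Put $n_l=\lceil Q_l\varrho_l^{1/2}\rceil$ and $a_l=\varrho_l^{-1/2}n_l^{-2}$. Then
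\[
a_lN_l^{2/5}\ge\varrho_l^{1/2}/4\to\infty,\qquad a_l^2N_l/n_l\le\varrho_l^{3/2}.
\]
Take a smooth $\psi:\mR\to[0,1]$, supported in $(0,1)$ and equal to $1$ on $[1/4,3/4]$. With independent uniform signs $\xi_{lk}$, let
\[
\mu(x)=\sum_la_l\sum_{k=0}^{n_l-1}\xi_{lk}\psi(n_lx-k).
\]
The series converges in $C^2[0,1]$ for every choice of signs.

Fix $l$, take $N=N_l$, and condition on the covariates, the seed and the signs at all other levels. Lemma \ref{lem:gauss} applies with $\theta=(\xi_{lk})_k$ and $\Phi_{ik}=a_l\psi(n_lX_i-k)$. The columns of $\Phi$ have disjoint supports. By Bernstein's inequality, with probability tending to one each of the $n_l$ cells contains at most $2N_l/n_l$ covariates, and then $\|\Phi\|^2\le2\varrho_l^{3/2}$. On this event, Lemma \ref{lem:gauss}(b) with $t=\varrho_l$ bounds the mutual information between $\theta$ and the answers by
\[
\frac{n_l}{2\varrho_l}+\frac{Q_l}2\log\big(1+2\varrho_l^{5/2}/\sigma^2\big)=o(n_l).
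\]
The signs are independent, so the informations about the individual signs add up to $o(n_l)$. By Fano's inequality, any estimates of these signs have average error probability at least $1/2-o(1)$, uniformly over the estimates.

For $u\in[1/4,3/4]$, estimate $\xi_{lk}$ by subtracting the other levels from $\tilde\mu$ and taking the sign at $x=(k+u)/n_l$. An error implies $|\tilde\mu(x)-\mu(x)|\ge a_l$. Averaging over $k$ and $u$ yields
\[
E_\xi\int_0^1P_\mu\big\{|\tilde\mu(x)-\mu(x)|\ge a_l\big\}dx\ge1/4-o(1).
\]
If the integrand tended to zero for almost every $(\xi,x)$, dominated convergence would contradict this bound. Thus, for some $\xi$, it fails to tend to zero on a set of $x$ of positive measure. Since $a_lN_l^{2/5}\to\infty$, the claim follows.

\subsection{Proof of Theorem \ref{thm:fgpa}}

We first describe how to smooth a weight function. Let $S\subset[0,1]$ be a finite union of closed intervals with $0\in S$. Convolve
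\[
y\mapsto\sup_{|y'-y|\le2\eta}\lambda_a(y')1_S(y')
\]
with a smooth density supported on $[-\eta,\eta]$, and call the restriction to $[0,\infty)$ of the result $\lambda_{a,S,\eta}$. This is a filter. It is at least $\lambda_a1_S$, is supported in the $3\eta$-neighborhood of $S$, and converges to $\lambda_a1_S$ in $L^2$ as $\eta\to0$.

Take $\lambda=\lambda_{1,[0,1],\eta}$ and $q=Q/(1+4\eta)$. The size is at most $q(1+3\eta)+o(q)$, which is at most $Q$ for large $N$. Also $\{1-\lambda(y)\}^2\le y^{2\alpha}$ for all $y\ge0$, and $\int\lambda^2\to v_\alpha$ as $\eta\to0$. Both assertions follow from Lemma \ref{lem:risk} for small $\eta$, with $v'=(1+4\eta)^{-1}\int\lambda^2$.

\subsection{Proof of Theorem \ref{thm:curve}}

For $a\in(0,1]$ we use the scale $q=H(a)Q^*$. The definitions give
\begin{equation}\label{eq:scale}
L^2b^{2s}=\gamma q^{-2\alpha}=\frac{\sigma^2q}NA(a),\qquad\frac{\sigma^2q}N=\frac{\alpha+1}\alpha H(a)R^* .
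\end{equation}
Since $R_{\rm lin}\le R_{\rm add}$, it is enough to bound $R_{\rm add}$ from above and $R_{\rm lin}$ from below.

\medskip\noindent\textbf{Step 1. The upper bound.} For $c\ge1$, apply Theorem \ref{thm:fgpa}(b) with size $\min(Q,\lfloor Q^*\rfloor)$ and let $\epsilon\to0$.

For $c<1$, fix $a$ with $c(a)<c$. Divide $[0,1]$ into $n$ closed blocks of equal length, and put $p_j=r_a\{(j-1)/n\}$. We select blocks by systematic sampling (Madow, 1949). Draw $U$ uniformly from $[0,1)$, and keep block $j$ if $(\sum_{i<j}p_i,\sum_{i\le j}p_i]$ meets $U+\mathbb Z$. Block $j$ is kept with probability $p_j$, the first block is always kept, and at most $\sum_jp_j+1$ blocks are kept. Let $S$ be their union. Since $r_a$ is nonincreasing with values in $[0,1]$,
\[
P(y\in S)\ge r_a(y),\qquad|S|\le\int r_a+\frac2n,\qquad E\int_S\lambda_a^2\le\int r_a\lambda_a^2+\frac1n .
\]
Use the filter $\lambda=\lambda_{a,S,\eta}$, which takes finitely many values. For small $\eta$, we have $E\int\lambda^2\le\int r_a\lambda_a^2+2/n$, and the size is at most $Q^*\{c(a)+3H(a)/n+o(1)\}$ for every $S$. For large fixed $n$ this is eventually less than $Q$. By \eqref{eq:equal}, $E\{1-\lambda(y)\}^2\le y^{2\alpha}$ on $[0,1]$, and the same inequality is trivial for $y>1$. Lemma \ref{lem:risk}(b) and \eqref{eq:scale} bound the maximal risk by
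\[
\{1+o(1)\}\frac{\sigma^2q}N\Big\{A(a)+\int r_a\lambda_a^2+\frac2n\Big\}.
\]
Letting $n\to\infty$ and then $c(a)\uparrow c$ gives $\limsup R_{\rm add}(Q)/R^*\le\rho(c)$.

\medskip\noindent\textbf{Step 2. A prior.} For the lower bound, choose $a$ with $c(a)=\min(c,1)$, and fix a small $\eta>0$. By (A1), there is a positive smooth function $\chi$ on $I$ with $|\chi^2f-1|\le\eta$. Let $\mK=\{k:\eta\le y_k<1\}$. For each pair $\pm k$ in $\mK$, let $\phi_k$ and $\phi_{-k}$ be $\sqrt2\cos(2\pi k^\top x)$ and $\sqrt2\sin(2\pi k^\top x)$. Put $v=\sigma^2/\{(1+3\eta)N\}$ and $\tau=\lambda_a/(1-\lambda_a)$. The prior is
\[
\mu=\chi g,\qquad g=\sum_{k\in\mK}\theta_k\phi_k,\qquad\theta\sim\mN(0,T),\qquad T=\operatorname{diag}\{v\tau(y_k)\}.
\]

We show that $P(\mu\notin\mW)=O(N^{-\infty})$. In the unweighted $L^2(I)$ norm, $\|\nabla^sg\|_2^2=b^{-2s}\sum_ky_k^{2\alpha}\theta_k^2$. This is a sum of independent $\chi^2_1$ variables with weights $O(1/q)$. By \eqref{eq:scale}, its mean is at most $L^2/(1+3\eta)+o(1)$. So it is at most $L^2/(1+2\eta)$ outside an event of probability $O(N^{-\infty})$. All frequencies of $g$ are of order $1/b$, and hence $\|g\|_{H^{s-1}}\le Cb\|\nabla^sg\|_2$. Leibniz's rule then gives, for large $N$,
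\[
\|\nabla^s\mu\|_f\le(\sqrt{1+\eta}+Cb)\|\nabla^sg\|_2\le L.
\]
On the same event, $|\theta|\le Cb^s$ and $\|\nabla g\|_\infty\le Cb^{-1}\sqrt q\,|\theta|\le C\sqrt N$. Each $g(x)$ is centered Gaussian with variance $O(b^{2s})$. A union bound over a grid of mesh $1/N$ therefore shows that $\|\mu\|_\infty\le L_0$ with probability $1-O(N^{-\infty})$.

\medskip\noindent\textbf{Step 3. Reduction to a posterior covariance.} Truncating an estimator at $\pm L_0$ does not increase its risk on $\mW$. For a truncated estimator, the event $\mu\notin\mW$ contributes $O(N^{-\infty})$ to the Bayes risk, by the Cauchy--Schwarz inequality. Let $\tilde\theta_k=\int_I\phi_k\tilde\mu/\chi$. Bessel's inequality gives $\|\tilde\mu-\mu\|_f^2\ge(1-\eta)|\tilde\theta-\theta|^2$. Apply Lemma \ref{lem:gauss}(a) with $\Phi_{ik}=\chi(X_i)\phi_k(X_i)$ to obtain
\begin{equation}\label{eq:bayes}
\sup_{\mu\in\mW}E\|\tilde\mu-\mu\|_f^2\ge(1-\eta)\,E\tr(T^{-1}+\mI)^{-1}-O(N^{-\infty}),
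\end{equation}
where $\mI=\Phi^\top P\Phi/\sigma^2$ and $P$ projects onto the span of the queries.

The rows of $\Phi$ are independent and have squared norm at most $Cq$. Their second moment matrix lies between $1-\eta$ and $1+\eta$ times the identity. We use the matrix Chernoff inequality (Tropp, 2012, Theorem 1.1). For a sum of independent positive semidefinite $d\times d$ matrices, each of norm at most $R$, whose expectation has norm $\Lambda$, it bounds the probability that the norm exceeds $(1+t)\Lambda$ by $d\{e^t/(1+t)^{1+t}\}^{\Lambda/R}$. Thus, for any fixed set of $N'$ rows forming a submatrix $\Phi'$,
\begin{equation}\label{eq:chernoff}
P\big\{\|\Phi'\|^2>(1+3\eta)N'\big\}\le Cq\exp\{-N'/(Cq)\}.
\end{equation}
In particular, $\|\mI\|\le1/v$ with probability tending to one.

\medskip\noindent\textbf{Step 4. The rank constraint.} On that event, $\mI\preceq UU^\top/v$, where $U$ has at most $Q$ orthonormal columns spanning the range of $\mI$. The Woodbury identity gives
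\[
\tr(T^{-1}+\mI)^{-1}\ge\tr(T^{-1}+UU^\top/v)^{-1}=\tr T-\tr\{\Pi\,T^2(T+v)^{-1}\},
\]
where $\Pi$ is the orthogonal projection onto the range of $(T+v)^{1/2}U$. The matrix $T^2(T+v)^{-1}$ is diagonal with entries $vG(y_k)$, where $G=\lambda_a^2/(1-\lambda_a)=\tau-\lambda_a$. The function $G$ is at least $G_0=G(a)\ge0$, with equality on $[a,1]$. Since $0\le\Pi_{kk}\le1$ and $\sum_k\Pi_{kk}\le Q$,
\[
\sum_k\Pi_{kk}G(y_k)\le\sum_k\{G(y_k)-G_0\}+QG_0 .
\]
Therefore
\begin{equation}\label{eq:rank}
\tr(T^{-1}+\mI)^{-1}\ge v\Big[\sum_{k\in\mK}\{\lambda_a(y_k)+G_0\}-QG_0\Big].
\end{equation}
If $a<1$, then $Q/q\to\int r_a$. If $a=1$, then $G_0=0$. In both cases we substitute \eqref{eq:rank} into \eqref{eq:bayes}, and let $N\to\infty$ and then $\eta\to0$. This gives
\[
\liminf_N\frac{R_{\rm lin}(Q)}{\sigma^2q/N}\ge\int_0^1\{\lambda_a+G_0(1-r_a)\}\,dy .
\]
We have $G=G_0$ wherever $r_a<1$, so the integrand equals $\tau-r_aG$. By \eqref{eq:equal},
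\[
y^{2\alpha}\tau+r_a\lambda_a^2=\tau-r_a\lambda_a(2-\lambda_a)\tau+r_a\lambda_a^2=\tau-r_aG .
\]
The integral is thus $A(a)+\int r_a\lambda_a^2$. With \eqref{eq:scale}, this proves $\liminf R_{\rm lin}(Q)/R^*\ge\rho(c)$.

For $a=1$ the bound \eqref{eq:rank} does not involve $Q$. It holds for $Q=N$, that is, for all full-sample estimators, so their minimax risk is $R^*\{1+o(1)\}$. Finally, $\rho(c)>1$ for $c<1$ by Theorem \ref{thm:machine} with $M=1$, whose proof uses only Steps 2 and 3.

\subsection{Proof of Theorem \ref{thm:machine}}

Use the prior of Step 2 above with $a=1$, so that $q=Q^*$, and take $\eta<1-c$. The bound \eqref{eq:bayes} still holds. The projection $P$ is now block diagonal, with blocks $P_m$ of rank at most $Q$. Let $\Phi_m$ consist of the rows of $\Phi$ in $\mS_m$. By \eqref{eq:chernoff} and a union bound over $M\le N$ machines, with probability tending to one we have $\|\Phi_m\|^2\le(1+3\eta)|\mS_m|$ for all $m$. On this event,
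\[
\|\mI\|\le1/v,\qquad\tr\mI=\sigma^{-2}\sum_m\tr(\Phi_m^\top P_m\Phi_m)\le Q/v .
\]
Hence the numbers $z_k=v\mI_{kk}$ lie in $[0,1]$ and have sum at most $Q$. A positive definite matrix $\Sigma$ satisfies $(\Sigma^{-1})_{kk}\ge1/\Sigma_{kk}$. Using this, and then the tangent at $z=1$ to the convex function $z\mapsto1/(\tau^{-1}+z)$, we get
\[
\tr(T^{-1}+\mI)^{-1}\ge v\sum_k\frac1{\tau(y_k)^{-1}+z_k}\ge v\sum_k\big\{\lambda_1(y_k)+(1-z_k)\lambda_1^2(y_k)\big\}.
\]
The last sum is smallest when $z_k=1$ at the $Q$ smallest values of $y_k$. The right side is therefore at least
\[
vq\Big\{\int_\eta^1\lambda_1+\int_{c+\eta}^1\lambda_1^2+o(1)\Big\}.
\]
Let $\eta\to0$, and use $\int_0^1\lambda_1=\alpha/(\alpha+1)$ and \eqref{eq:scale}, to finish the proof.

\section{Useful Lemmas and Their Proofs}

\begin{lemma}\label{lem:risk}
Assume (A1) and let $q\asymp N^{p/(2s+p)}$.
\begin{enumerate}[(a)]
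\item For a fixed filter $\lambda$, every $\mu\in C^s(I)$ and every $x\in(0,1)^p$,
\[
\sqrt{N/q}\,\{\hat\mu_\FG(x)-\mu(x)\}\to_d\mN\Big(0,\frac{\sigma^2}{f(x)}\int_0^\infty\lambda^2\Big).
\]
\item Let $\lambda$ be drawn, independently of the data, from a fixed distribution on finitely many filters. If $E\{1-\lambda(y)\}^2\le y^{2\alpha}$ for all $y\ge0$, then
\[
\sup_{\mu\in\mW}E\|\hat\mu_\FG-\mu\|_f^2\le\{1+o(1)\}\Big(\gamma q^{-2\alpha}+\frac{\sigma^2q}NE\int_0^\infty\lambda^2\Big).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
We have $L^2b^{2s}=\gamma q^{-2\alpha}$ and $b^{2s}\asymp1/(Nb^p)$. Plancherel's theorem gives $b^{-p}\int W^2=q\int_0^\infty\lambda^2$. We prove (b) first. All bounds are uniform over $\mW$, and the filter is held fixed except at the end of Step 3.

\medskip\noindent\textbf{Step 1. Linearization.} The class $\mW$ is bounded in $H^s(I)$. By the Sobolev extension theorem (Stein, 1970, Chapter VI), we may extend $\mu$ so that $\|\mu\|_{H^s(\mR^p)}\le C$. Extend $f$ by zero. Since $b/\delta\to0$ and $f$ is uniformly continuous on $I$, the function
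\[
\Omega_N(u)=\sup_{x\in D}|f(x+bu)-f(x)|
\]
is bounded and tends to zero for each $u$. Put $\beta_l(x)=b^{|l|}\partial^l\mu(x)/l!$ and
\[
R(x,u)=\mu(x+bu)-\sum_{|l|<s}\beta_l(x)u^l .
\]
Taylor's formula with integral remainder gives $\|R(\cdot,u)\|_{L^2(\mR^p)}\le Cb^s|u|^s$.

Let $U_i=(X_i-x)/b$. For $x\in D$ and $n\ne0$, we have $|X_i-x+n|_\infty\ge\delta|n|_\infty$. The kernels are Schwartz functions and $b/\delta$ decays polynomially in $N$. Hence the terms $n\ne0$ in \eqref{eq:poisson} contribute $O(N^{-\infty})$, uniformly. It follows that
\[
E\hat S_{jl}(x)=\int W_{jl}(u)f(x+bu)du+O(N^{-\infty})=f(x)1\{j=l\}+o(1)
\]
uniformly on $D$. The summands of $\hat S_{jl}(x)$, and their second moments, are bounded by $Cb^{-p}$. By Bernstein's inequality, there is a nonrandom sequence $\eta_N\to0$ such that, for each $x\in D$, the matrix $\hat S(x)$ is within $\eta_N$ of $f(x)$ times the identity with probability $1-O(N^{-\infty})$.

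Put $Z=\hat T-\hat S\beta$. On the event just described, the error before truncation is
\begin{equation}\label{eq:lin}
(\hat S^{-1}Z)_0=Z_0/f(x)+O(\eta_N)|Z| .
\end{equation}
For large $N$, truncation can only reduce this error, and off the event the error is at most $2\log N$. Moreover,
\[
Z_j=\tilde Z_j+O(N^{-\infty})\Big(|\beta(x)|+\frac1N\sum_i|Y_i|\Big),\qquad\tilde Z_j=\frac1{Nb^p}\sum_iW_j(U_i)\{R(x,U_i)+\varepsilon_i\}.
\]

\medskip\noindent\textbf{Step 2. Moments of $\tilde Z$.} We have
\begin{align*}
E\tilde Z_j(x)&=\int W_j(u)R(x,u)f(x+bu)du,\\
\var\tilde Z_j(x)&\le\frac1{Nb^p}\int W_j^2(u)\{\sigma^2+R^2(x,u)\}f(x+bu)du .
\end{align*}
Minkowski's inequality gives $\|E\tilde Z_j\|_{L^2(D)}=O(b^s)$. Integrating the second line gives
\[
\int_D\frac{\var\tilde Z_j}f\le\frac{\sigma^2\int W_j^2+o(1)}{Nb^p}.
\]
Write $g_b=b^{-p}g(\cdot/b)$ and $\mB=\int W(u)R(\cdot,u)du$. The moment properties of $W$ imply $\mB=W_b*\mu-\mu$. Also,
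\[
\|E\tilde Z_0-f\mB\|_{L^2(D)}\le Cb^s\int|W(u)|\,|u|^s\,\Omega_N(u)du=o(b^s).
\]
Combining these bounds with \eqref{eq:lin}, we obtain
\begin{equation}\label{eq:int}
E\int_D(\hat\mu_\FG-\mu)^2f\le\int_D\mB^2f+\frac{\sigma^2q}N\int\lambda^2+o(b^{2s}).
\end{equation}

\medskip\noindent\textbf{Step 3. The bias constant.} For $|l|=s$, define $\Gamma^l$ by
\[
\mF\Gamma^l(t)=\{\lambda(|t|^p)-1\}(-\ii t)^l/|t|^{2s}.
\]
This function is smooth and vanishes near $0$, and its derivatives of order $d$ are $O(|t|^{-s-d})$. In a smooth dyadic decomposition, the piece at $|t|\asymp2^n$ has an inverse transform of $L^1$ norm $O(2^{-ns})$. Hence $\Gamma^l\in L^1$. The identity $\sum_{|l|=s}(s!/l!)t^{2l}=|t|^{2s}$ shows that
\[
\mB=b^s\sum_{|l|=s}\frac{s!}{l!}\,\Gamma^l_b*\partial^l\mu .
\]
Put $g_l=\sqrt f\,\partial^l\mu$, which vanishes outside $I$. Minkowski's inequality and dominated convergence give
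\[
\big\|\sqrt f\,(\Gamma^l_b*\partial^l\mu)-\Gamma^l_b*g_l\big\|_{L^2(D)}\le\|\partial^l\mu\|_{L^2(\mR^p)}\int|\Gamma^l(u)|\,\Omega_N(-u)^{1/2}du=o(1).
\]
By the Cauchy--Schwarz inequality, with $y=|bt|^p$,
\[
\Big|\sum_l\frac{s!}{l!}\mF\Gamma^l(bt)\,\mF g_l(t)\Big|^2\le\frac{\{1-\lambda(y)\}^2}{y^{2\alpha}}\sum_l\frac{s!}{l!}|\mF g_l(t)|^2 .
\]
Now average over the filter. The first factor on the right has mean at most $1$, so Plancherel's theorem yields
\begin{equation}\label{eq:bias}
E\int_D\mB^2f\le b^{2s}\Big\{\sum_l\frac{s!}{l!}\|g_l\|_2^2+o(1)\Big\}\le b^{2s}\{L^2+o(1)\}.
\end{equation}

\medskip\noindent\textbf{Step 4. The boundary.} Fix a boundary cube $\mathcal C$. Let $\varphi$ be the vector of an $L^2(\mathcal C)$-orthonormal basis of the polynomials of degree less than $s$, extended by zero. Then $|\varphi|^2\le C\ell^{-p}$. Let $\xi$ be the residual of $\mu$ after projection onto these polynomials. Repeated use of the Poincar\'e inequality gives $\|\xi\|_{L^2(\mathcal C)}\le C\ell^s\|\nabla^s\mu\|_{L^2(\mathcal C)}$.

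By Bernstein's inequality, $N^{-1}\sum_i\varphi(X_i)\varphi(X_i)^\top$ has smallest eigenvalue at least $\min_If/2$ with probability $1-O(N^{-\infty})$. On this event, the error in the fitted coefficients has norm at most $C|N^{-1}\sum_i\varphi(X_i)\{\xi(X_i)+\varepsilon_i\}|$. The second moment of this quantity is at most
\[
C\{1+(N\ell^p)^{-1}\}\|\xi\|_{L^2(\mathcal C)}^2+C/N .
\]
Off the event, truncation again makes the contribution negligible. Summing over the cubes bounds the boundary risk by $C\ell^{2s}+Cq/(N\log N)=o(b^{2s})$. With \eqref{eq:int} and \eqref{eq:bias}, this proves (b).

\medskip\noindent\textbf{Step 5. Proof of (a).} A fixed interior point $x$ lies in $D$ for large $N$, and Step 1 applies at $x$. For $x+bu\in I$, Taylor's theorem gives
\[
b^{-s}R(x,u)=\sum_{|l|=s}\partial^l\mu(x)u^l/l!+o(1)|u|^s,
\]
where the $o(1)$ term is bounded and tends to zero for each $u$. Thus $\tilde Z=O_p(b^s)$. Since the moments of $W$ of order $s$ vanish, dominated convergence gives $E\tilde Z_0=o(b^s)$. The part of $\tilde Z_0$ involving $R$ has variance $O\{b^{2s}/(Nb^p)\}=o(b^{2s})$. By \eqref{eq:lin},
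\[
\hat\mu_\FG(x)-\mu(x)=\frac1{Nb^pf(x)}\sum_iW(U_i)\varepsilon_i+o_p(b^s).
\]
The leading term has variance $\{1+o(1)\}\sigma^2q\int\lambda^2/\{Nf(x)\}$. It satisfies the Lindeberg condition because $W$ is bounded and $Nb^p\to\infty$.
\end{proof}

\begin{lemma}\label{lem:gauss}
Let $Y\sim\mN(y^0+\Phi\theta,\sigma^2\mathrm{Id})$, where $y^0\in\mR^N$ and $\Phi\in\mR^{N\times d}$ are known. Let $Z$ be the answers to $Q$ adaptively chosen linear queries. Let $P$ be the orthogonal projection onto the span of the queries, and put $\mI=\Phi^\top P\Phi/\sigma^2$.
\begin{enumerate}[(a)]
\item If $\theta\sim\mN(0,T)$ with $T$ positive definite, then the posterior covariance given $Z$ is $(T^{-1}+\mI)^{-1}$.
\item If $\theta$ is uniform on $\{-1,1\}^d$, then for every $t>0$ the mutual information between $\theta$ and $Z$ is at most $d/(2t)+(Q/2)\log(1+t\|\Phi\|^2/\sigma^2)$.
\end{enumerate}
\end{lemma}

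\begin{proof}
By Gram--Schmidt orthogonalization, we may take the queries to be orthonormal. Redundant queries are dropped. If the protocol then ends early, we append arbitrary orthonormal queries, whose answers are independent of $\theta$ if drawn as pure noise; this keeps the length of $Z$ fixed without changing $P$ or the information in $Z$.

By induction, given $\theta$ and the earlier answers, the component of the noise orthogonal to the earlier queries is Gaussian with variance $\sigma^2$ in every remaining direction. Hence the answer to $e_j$ has conditional law $\mN(e_j^\top(y^0+\Phi\theta),\sigma^2)$. Up to a factor free of $\theta$, the density of $Z$ is
\[
p_\theta(Z)\propto\exp\big\{-|P(Y-y^0-\Phi\theta)|^2/(2\sigma^2)\big\},
\]
where $P$ and $PY$ are functions of $Z$. Its logarithm is quadratic in $\theta$ with Hessian $-\mI$. This proves (a).

For (b), we use the mixture bound familiar from Bayesian online regression (Kakade and Ng, 2004). Let $\bar p$ be the mixture of the densities $p_\vartheta$ over $\vartheta\sim\mN(0,t\,\mathrm{Id})$. Gaussian integration gives
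\[
\bar p(Z)=\det(\mathrm{Id}+t\mI)^{-1/2}\max_\vartheta p_\vartheta(Z)e^{-|\vartheta|^2/(2t)}\ge\det(\mathrm{Id}+t\mI)^{-1/2}p_\theta(Z)e^{-d/(2t)} .
\]
The mutual information is at most $E\log\{p_\theta(Z)/\bar p(Z)\}$. Since $\mI$ has rank at most $Q$ and norm at most $\|\Phi\|^2/\sigma^2$, the bound follows.
\end{proof}

\end{document}
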